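\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\passk}{\mathrm{pass}@k}

\title{Tilted Temperature Follows from One Identity and Two Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papagiannis, Grama and Szpankowski showed that the decoder maximizing pass@$k$ under an entropy floor and a cross-entropy ceiling is the tilted temperature $q^\star\propto(p\,e^{\eta V})^{1/T}$, provided the floor has a positive multiplier. Their proof combines dynamic programming on the token tree, a convex reformulation in occupancy measures, and strong duality. We prove the same theorem with none of these. One identity writes the gap between the dual bound and the success of any decoder as a relative entropy plus the two weighted constraint slacks. Two partial derivatives show that a Gibbs law on complete sequences is feasible and closes this gap. Its conditionals are the tilted temperature. The argument gives feasibility, optimality and uniqueness together, and it assumes no constraint qualification. We also prove that the multipliers exist under strict feasibility, so that no step rests on a duality theorem.
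\end{abstract}

\section{Introduction}

When the output of a language model can be checked, one draws $k$ independent samples and asks that at least one be correct. The probability of this event is $\passk$. \citet{pgs2026} ask which sampler $q$ makes it largest while remaining diverse and plausible under the base model $p$. For sequences of length $n$ and budgets $\beta,\gamma$, their program is
\begin{equation}\tag{PE}\label{eq:PE}
\max_q\ \passk(q)\quad\text{s.t.}\quad
\frac1n\sum_{t}\E_{w^{t-1}\sim q}\,H(q_t)\ge\beta,\qquad
-\frac1n\sum_{t}\E_{w^{t-1}\sim q}\sum_w q_t\log p_t\le\gamma .
\end{equation}
Their main result, Theorem~1 of that paper, identifies the solution. At each step it multiplies $p_t$ by $e^{\eta V_t}$, where the potential $V_t$ scores the continuations of a token, and samples from the product at temperature $T$.

Their proof (Appendices~B and~C there) has two parts. The first maximizes the Lagrangian. It proves a principle of optimality by backward induction, solves a Gibbs problem at every prefix, and matches the cost-to-go with $V_t$ through a Bellman lemma. The second shows that this maximizer solves the constrained problem. It passes to occupancy measures, checks convexity and Slater's condition, and invokes strong duality.

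Both parts can be avoided. The objective and the constraints depend only on the law of the complete sequence, so there is nothing to optimize prefix by prefix. The dual function is then an explicit smooth function of two numbers, and its partial derivatives are the constraint slacks of the candidate decoder. Feasibility and complementary slackness are therefore just the first-order conditions at its minimum.

\paragraph{Contributions.}
(i) \textit{A short proof of the full theorem (Section~\ref{sec:optimal}).} We treat every horizon, every positive prefix-dependent base model, every verifier with values in $[0,1]$, and both an active and a slack ceiling. The only tools are $\log z\le z-1$ and the first-derivative test. The Bellman recursion comes out as a consequence.
(ii) \textit{Existence of the multipliers (Section~\ref{sec:exist}).} The theorem takes the multipliers as given. We show that they exist under the strict feasibility used in the original proof, and we give a sufficient condition for the multiplier of the floor to be positive. This needs one more tool, the extreme value theorem.

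\paragraph{Related work.}
The only earlier proof of the theorem that we know is the original one. A shorter proof can be assembled from the literature, and it is the fairer benchmark. Tempered and tilted sequence laws maximize penalized reward objectives \citep{korbak2022,wang2026}, and their next-token conditionals are known \citep{zhao2024,blondel2025,markovic2026}. These facts replace the dynamic program. They concern a penalized problem, however, so the passage to \eqref{eq:PE} is still left to strong duality, which brings in concavity of entropy, a constraint qualification and a separating hyperplane \citep[Section~5.3.2]{boyd2004}. We remove that step too. The device is old: \citet{agmon1979} find maximum-entropy multipliers by minimizing an explicit potential. The closest formulation is that of \citet{abdolmaleki2015}, who maximize expected reward under a KL bound and an entropy floor and choose a tempered and tilted law by minimizing a two-variable dual. We claim none of these ingredients as new. Our contribution is the complete elementary proof for \eqref{eq:PE} that they give together. Appendix~\ref{app:related} has further attributions.

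\section{Problem Formulation}\label{sec:formulation}

Fix a finite alphabet $\W$, integers $n,k\ge1$, a verifier $U:\W^n\to[0,1]$, and base conditionals $p_t(w\mid w^{t-1})>0$. Write $w^t=(w_1,\dots,w_t)$ and $p(w^t)=\prod_{s\le t}p_s(w_s\mid w^{s-1})$. As in the original proof, a \emph{policy} is any family of conditionals $q_t(\cdot\mid w^{t-1})$. It induces the law $q(w^n)=\prod_tq_t(w_t\mid w^{t-1})$. Every law on $\W^n$ arises in this way, and a law of full support arises from exactly one policy. Logarithms are natural, $H$ is Shannon entropy, and $\KL(q\|g)=\E_q\log(q/g)$.

Put $u_q=\E_qU$. Then $\passk(q)=1-(1-u_q)^k$ increases strictly with $u_q$. Taking $\E_q$ in $\log q(w^n)=\sum_t\log q_t$ and $\log p(w^n)=\sum_t\log p_t$ shows that the two sums over $t$ in \eqref{eq:PE} are $H(q)$ and $\E_q\log p$. So \eqref{eq:PE} asks for a law $q$ on $\W^n$ that maximizes $u_q$ subject to
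\[
h(q):=H(q)-n\beta\ \ge\ 0,\qquad c(q):=n\gamma+\E_q\log p\ \ge\ 0 .
\]
The Lagrangian and the dual function are
\[
L(q;\tau,\lambda):=u_q+\tau\,h(q)+\lambda\,c(q),\qquad D(\tau,\lambda):=\sup_qL(q;\tau,\lambda),
\]
where the supremum is over all laws on $\W^n$. We call $(\mu_E,\lambda)$ \emph{multipliers} of the floor and the ceiling if $(\tau,\lambda)=(\mu_E/n,\lambda)$ minimizes $D$ on $[0,\infty)^2$. The scaling is that of \citet[Appendix~C, Step~0]{pgs2026}.

For $\lambda^\star\ge0$ and $\mu^\star>0$, their \emph{verifier potential} is
\begin{equation}\label{eq:V}
V_t(w_t\mid w^{t-1}):=\frac1{\mu^\star}\log\sum_{w_{t+1},\dots,w_n}e^{\mu^\star U(w^n)}\prod_{s=t+1}^np_s(w_s\mid w^{s-1})^{\lambda^\star}.
\end{equation}
For $t=n$ this means $V_n=U$.

\begin{remark}[KKT multipliers are covered]\label{rem:kkt}
A pair $(\tau,\lambda)\in[0,\infty)^2$ is a \emph{KKT pair} if some feasible $q$ maximizes $L(\cdot\,;\tau,\lambda)$ and has $\tau h(q)=\lambda c(q)=0$. Then $D(\tau,\lambda)=u_q\le L(q;\tau',\lambda')\le D(\tau',\lambda')$ for all $\tau',\lambda'\ge0$, so the pair minimizes $D$. Theorem~\ref{thm:tilt} therefore holds under either reading of ``multipliers''. Our definition presupposes neither a feasible policy nor a zero duality gap.
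\end{remark}

\section{Main Results}

Section~\ref{sec:optimal} gives the identity and the theorem. Section~\ref{sec:exist} shows when the hypothesis of the theorem holds, and is not used in its proof.

\subsection{Optimal Distribution}\label{sec:optimal}

For $\tau>0$ and $\lambda\in\R$, define a law $g=g_{\tau,\lambda}$ of full support on $\W^n$ by
\begin{equation}\label{eq:g}
g:=\frac1Z\exp\Big(\frac{U+\lambda\log p}{\tau}\Big),\qquad
Z:=\sum_{w^n}\exp\Big(\frac{U(w^n)+\lambda\log p(w^n)}{\tau}\Big).
\end{equation}

\begin{lemma}[Gap identity]\label{lem:gap}
For $\tau>0$ we have $D(\tau,\lambda)=\tau\log Z-\tau n\beta+\lambda n\gamma$, and every law $q$ on $\W^n$ satisfies
\begin{equation}\label{eq:gap}
D(\tau,\lambda)-u_q=\tau\,\KL(q\|g)+\tau\,h(q)+\lambda\,c(q).
\end{equation}
\end{lemma}

\begin{proof}
Substituting $U+\lambda\log p=\tau\log Z+\tau\log g$ into $L$ gives
\[
L(q;\tau,\lambda)=\tau\log Z-\tau n\beta+\lambda n\gamma-\tau\,\KL(q\|g).
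\]
Since $\log z\le z-1$ with equality only at $z=1$, we have $\KL(q\|g)\ge\E_q[1-g/q]\ge0$, and $\KL(q\|g)=0$ exactly when $q=g$. This gives the formula for $D$. The display then reads $L=D-\tau\KL(q\|g)$, which is \eqref{eq:gap}.
\end{proof}

\begin{theorem}[Tilted temperature optimum of Papagiannis, Grama and Szpankowski: Proof in Appendix~\ref{app:proof}]\label{thm:tilt}
Let $(\mu_E,\lambda)$ be multipliers of \eqref{eq:PE} with $\mu_E>0$, and put $\lambda^\star=n\lambda/\mu_E$ and $\mu^\star=n/\mu_E$. Then \eqref{eq:PE} has exactly one optimal policy. It is the same for every $k$, and is given by
\begin{equation}\label{eq:opt}
q_t^\star(w\mid w^{t-1})=\frac{p_t(w\mid w^{t-1})^{\lambda^\star}\,e^{\mu^\star V_t(w\mid w^{t-1})}}{Z_t(w^{t-1})},
\end{equation}
where $Z_t(w^{t-1})$ is the sum of the numerator over $w\in\W$. The potential obeys the Bellman recursion $V_t(w_t\mid w^{t-1})=\frac1{\mu^\star}\log Z_{t+1}(w^t)$ for $1\le t<n$. When $\lambda^\star>0$, setting $T=1/\lambda^\star$ and $\eta=\mu^\star/\lambda^\star$ turns \eqref{eq:opt} into
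\begin{equation}\label{eq:opt2}
q_t^\star(w\mid w^{t-1})\propto\big(p_t(w\mid w^{t-1})\,e^{\eta V_t(w\mid w^{t-1})}\big)^{1/T}.
\end{equation}
\end{theorem}

\begin{remark}[Stability]
The proof gives $D(\mu_E/n,\lambda)=u_{q^\star}$. Hence \eqref{eq:gap} also shows that $\KL(q\|q^\star)\le\mu^\star(u_{q^\star}-u_q)$ for every feasible $q$.
\end{remark}

\subsection{Existence of the Multipliers}\label{sec:exist}

The original proof obtains the multipliers from Slater's theorem. The next proposition supplies the same conclusions directly.

\begin{proposition}[Existence and positivity: Proof in Appendix~\ref{app:exist}]\label{prop:exist}
Suppose some law $q^\circ$ has $h(q^\circ)>0$ and $c(q^\circ)>0$, and let $u^\star$ be the largest feasible value of $u_q$. Then
(i) multipliers exist;
(ii) $\min_{[0,\infty)^2}D=u^\star$, and every minimizer is a KKT pair;
(iii) if deleting the entropy floor raises the optimal value, then every pair of multipliers has $\mu_E>0$.
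\end{proposition}

\begin{remark}[The case $\mu_E=0$]
The restriction to $\mu_E>0$, which the original statement also makes, is needed. Suppose that $U$ is binary and non-constant, and that the uniform law on the passing sequences is feasible. Then the optimal success is $1$. Every policy of the form \eqref{eq:opt} has full support, so its success is below $1$.
\end{remark}

\noindent\textbf{Concluding Remarks and Discussion.}
Optimality in \eqref{eq:PE} is a fact about laws on a finite set. Once the budgets are rewritten, the order of the tokens matters only in the last step, where $V_t$ appears in the marginals of the optimal law. The rewriting uses the fact that all positions share one entropy price. We make no claim about the blockwise budgets of \citet[Appendix~E]{pgs2026}, for which their dynamic program remains the natural tool.

\appendix
\section*{Appendix}

\section{Expanded Related Work}\label{app:related}

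The works below are cited for credit. No proof in this paper relies on a result from them.

\textit{Sequence-level arguments.}
\citet{pgs2026} themselves obtain the law \eqref{eq:g}, as a consequence of their theorem (their Corollary~1). They also rewrite the budgets at the sequence level and use a relative-entropy comparison for calibrated models (their Appendix~J), and they differentiate the log-partition function to compute the optimal value (their Appendix~L). We use such calculations to prove the theorem itself. Without a verifier, \citet{zhang2020} derive sequence-level tempering from an entropy constraint.

\textit{Gibbs laws and explicit duals.}
The proof of Lemma~\ref{lem:gap} is the textbook argument for maximum-entropy laws \citep[Chapter~12]{cover2006}. The use of an explicit dual in Step~1 below follows \citet{agmon1979}. It is common in policy search \citep{peters2010,abdolmaleki2015} and appears in constrained alignment \citep{huang2024}. Step~2 is Lagrangian sufficiency \citep{everett1963}; see \citet{zalinescu2017} for entropy problems. The logarithmic barrier in Appendix~\ref{app:exist} comes from interior-point methods \citep[Chapter~11]{boyd2004}.

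\textit{Conditionals of a sequence law.}
The marginalization in Step~3 gives the optimal twist of \citet{zhao2024}. \citet[Lemmas~2 and~3]{markovic2026} carry it out for a powered base model with reward potentials. \citet{blondel2025} derive the soft Bellman equation from the chain rule of probability.

\section{Full proof of Theorem~\ref{thm:tilt}}\label{app:proof}

Let $\tau=\mu_E/n>0$ and $g=g_{\tau,\lambda}$. Since $\lambda^\star=\lambda/\tau$ and $\mu^\star=1/\tau$, we have $g=p^{\lambda^\star}e^{\mu^\star U}/Z$.

\subsection{Step 1: Feasibility}

Differentiate the formula for $D$ in Lemma~\ref{lem:gap}:
\begin{equation}\label{eq:grad}
\begin{aligned}
\partial_\tau D&=\log Z-\tfrac1\tau\,\E_g[U+\lambda\log p]-n\beta=-\E_g\log g-n\beta=h(g),\\
\partial_\lambda D&=\E_g\log p+n\gamma=c(g).
\end{aligned}
\end{equation}
The point $(\tau,\lambda)$ minimizes $D$ on $[0,\infty)^2$ and has $\tau>0$. So $\partial_\tau D=0$, and $\partial_\lambda D\ge0$ with equality if $\lambda>0$. That is,
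\begin{equation}\label{eq:slack}
h(g)=0,\qquad c(g)\ge0,\qquad\lambda\,c(g)=0 .
\end{equation}
In particular $g$ is feasible.

\subsection{Step 2: Optimality and uniqueness}

By \eqref{eq:slack}, the right side of \eqref{eq:gap} vanishes at $q=g$. At any other feasible $q$, its first term is positive and the other two are nonnegative. Thus $u_q<D(\tau,\lambda)=u_g$, and $g$ is the unique optimal law for every $k$. It has full support, so its conditionals form the unique optimal policy.

\subsection{Step 3: The conditionals}

Sum $g(w^n)$ over $w_{t+1},\dots,w_n$. By the definition \eqref{eq:V},
\begin{equation}\label{eq:marg}
g(w^t)=\frac{p(w^{t-1})^{\lambda^\star}}{Z}\cdot p_t(w_t\mid w^{t-1})^{\lambda^\star}\,e^{\mu^\star V_t(w_t\mid w^{t-1})}.
\end{equation}
The first factor does not depend on $w_t$, so normalizing over $w_t$ gives \eqref{eq:opt}. For $t<n$, inserting \eqref{eq:marg} into both sides of $g(w^t)=\sum_wg(w^tw)$ gives $e^{\mu^\star V_t(w_t\mid w^{t-1})}=Z_{t+1}(w^t)$, which is the Bellman recursion. Finally, if $\lambda^\star>0$ then $p_t^{\lambda^\star}e^{\mu^\star V_t}=(p_te^{\eta V_t})^{1/T}$, which is \eqref{eq:opt2}. \qed

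\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

The feasible laws form a nonempty compact set, so an optimal law $\bar q$ exists. For all $\tau,\lambda\ge0$,
\begin{equation}\label{eq:lower}
D(\tau,\lambda)\ge L(q^\circ;\tau,\lambda)\ge\tau\,h(q^\circ)+\lambda\,c(q^\circ),
\qquad
D(\tau,\lambda)\ge L(\bar q;\tau,\lambda)\ge u^\star .
\end{equation}

\textbf{(i)} The slacks $h$ and $c$ are bounded, so $D$ is Lipschitz. By \eqref{eq:lower}, $D\to\infty$ as $\tau+\lambda\to\infty$ in $[0,\infty)^2$. Hence $D$ attains its minimum there.

\textbf{(ii)} Fix $\varepsilon>0$ and consider $D(\tau,\lambda)-\varepsilon\log\tau$ on $(0,\infty)\times[0,\infty)$. By \eqref{eq:lower}, it tends to $\infty$ as $\tau\to0$, uniformly in $\lambda$, and as $\tau+\lambda\to\infty$. So it has a minimizer $(\tau,\lambda)$. The formulas \eqref{eq:grad} hold at every point with $\tau>0$, so the first-derivative test shows that $g=g_{\tau,\lambda}$ satisfies
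\[
\tau\,h(g)=\varepsilon,\qquad c(g)\ge0,\qquad\lambda\,c(g)=0 .
\]
Thus $g$ is feasible, and \eqref{eq:gap} at $q=g$ gives $D(\tau,\lambda)=u_g+\varepsilon\le u^\star+\varepsilon$. Since $\varepsilon$ is arbitrary and $D\ge u^\star$, we get $\min D=u^\star$. At any minimizer of $D$, both inequalities in the second chain of \eqref{eq:lower} are then equalities. The first says that $\bar q$ maximizes $L$, and the second says that $\tau h(\bar q)=\lambda c(\bar q)=0$. So the minimizer is a KKT pair.

\textbf{(iii)} If $(0,\lambda)$ minimizes $D$, then every $q$ with $c(q)\ge0$ has $u_q\le L(q;0,\lambda)\le D(0,\lambda)=u^\star$. Deleting the floor therefore does not raise the optimal value. \qed

\end{document}
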